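# Hilbert's thirteenth problem for $C^{1,1}$ superpositions and the depth of invertible neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling-based invertible neural networks (INNs) approximate diffeomorphisms by composing layers whose trainable parts depend on fewer variables than the target. Do finitely many regular layers suffice if the target is regular enough? Entropy arguments rule this out only for targets of low smoothness. For analytic targets, the question leads to the smooth form of Hilbert's thirteenth problem.

We prove that a $C^\infty$ function of three variables which is a finite superposition of $C^{1,1}$ functions of two variables satisfies an algebraic differential equation on some open set. The same holds for a function of two variables built from $C^{1,1}$ functions of one variable and addition. Hence explicit entire functions admit no such representation, of any size or shape. This proves Kolmogorov's conjecture on smooth superpositions with $C^1$ replaced by $C^{1,1}$, and so for every order of smoothness $r\ge2$.

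As an application, we give an analytic target whose approximation by affine coupling flows forces either the depth or the bounds on the layers to diverge. This covers every coupling pattern in dimensions two and three, and balanced coupling in dimension four.

## 1 Introduction

*Invertible neural networks* (INNs) obtain explicit inverses and Jacobians by restricting their layers. A *coupling layer* leaves some coordinates unchanged and transforms the others by a simple formula. The parameters of that formula are produced by a trainable *conditioner*, which sees only the unchanged coordinates.

Teshima et al. [1] and Ishikawa et al. [2] proved that such networks are universal approximators. The latter paper ends by asking how many layers a given target requires, in particular a well-behaved one. The answer depends on what is demanded of the layers. Three affine coupling layers can approximate distributions if their derivatives may blow up [3]. One might hope that a very regular target needs only finitely many regular layers, after which accuracy is just a matter of fitting the conditioners.

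To refute this, one has to show that a regular function cannot be assembled from moderately smooth functions of fewer variables. This is a classical problem. Hilbert [4] observed that some analytic functions of three variables are not superpositions of *analytic* functions of two variables. Kolmogorov [5] and Arnold [6] proved that every continuous function on a cube is a superposition of *continuous* functions of two variables. Kolmogorov then conjectured that finite smoothness restores Hilbert's conclusion (see [7, 8]). His conjecture has two parts:

- Some analytic function of three variables is not a superposition of $C^1$ functions of two variables.
- Some analytic function of two variables is not a superposition of $C^1$ functions of one variable and addition.

To our knowledge, neither part had been proved with $C^1$ replaced by $C^r$, for any finite $r$.

There are two difficulties. (i) Hilbert's argument differentiates the representation a number of times that grows with its size, so no fixed smoothness supports it. (ii) The components need not be smoother than assumed, even when the output is analytic, because their irregularities can cancel.

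We overcome both by changing the meaning of differentiation. We construct derivations that can be applied to Lipschitz functions indefinitely. They agree with the partial derivatives on $C^{1,1}$ functions, and they obey the chain rule for functions of two variables. They need not commute, but they suffice to eliminate the components one at a time.

**Our contributions.**

1. We show that smooth outputs of $C^{1,1}$ superpositions satisfy algebraic differential equations (Theorem 1). This gives both parts of Kolmogorov's conjecture in the class $C^{1,1}$, with explicit entire functions (Corollary 1).
2. We construct a projection from bounded functions to Lipschitz functions that respects all $C^{1,1}$ foliations of a three-dimensional domain by curves (Theorem 2). This is the analytic core of the proof.
3. We give an analytic, near-identity target that cannot be approximated at bounded depth by uniformly regular affine coupling layers whose conditioners see at most two variables (Theorem 3).

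The $C^1$ case, and components of three or more variables, are not settled here.

**Notation.** "Lipschitz" means locally Lipschitz, and $C^{1,1}$ means $C^1$ with Lipschitz derivative. "Bounded" means measurable and locally essentially bounded. Identities between bounded functions hold almost everywhere. All submersions and charts are $C^{1,1}$, and all open sets are nonempty.

## 2 Preliminaries and Related Work

### 2.1 Invertible Layers and INNs

Let $d\ge2$ and $1\le k<d$. For $s,t:\mathbb R^k\to\mathbb R^{d-k}$, the *affine coupling flow* (ACF) [9] is

$$
\Psi_{k,s,t}(x)=\bigl(x_{\le k},\ x_{>k}\odot\exp(s(x_{\le k}))+t(x_{\le k})\bigr).
$$

Following [2], an INN of depth $n$ is a map $W_1\circ g_1\circ\cdots\circ W_n\circ g_n$, where the $g_i$ are flow layers and the $W_i$ are invertible affine maps.

### 2.2 Superpositions

**Definition 1.** Let $\Omega\subset\mathbb R^d$ be open. A function $f$ is an *$m$-superposition* on $\Omega$ if there are functions $v_1,\dots,v_N=f$ on $\Omega$, each of which is one of the following:

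- a coordinate function;
- the sum or product of two earlier functions;
- a *gate* $g(v_{i_1},\dots,v_{i_m})$ of earlier functions, where $g$ is $C^{1,1}$ on an open set containing the range of $(v_{i_1},\dots,v_{i_m})$.

There is no bound on $N$ or on the depth, and every gate may depend on $f$. Constants are gates.

### 2.3 Related Work

**Superpositions.** Vitushkin [10] proved that not every $C^s$ function of $d$ variables is a superposition of $C^r$ functions of $m$ variables when $r\ge1$ and $d/s>m/r$. For $(d,m,r)=(3,2,2)$ this concerns only $s<3$. It gives no information about $C^\infty$ or analytic targets.

For analytic targets, the closest results concern *linear* superpositions $\sum_i p_i\,g_i(q_i)$ in which $p_i$ and $q_i$ are fixed in advance. Vitushkin and Henkin [7] treated the plane, with continuous $p_i$ and $C^1$ functions $q_i$. Fridman [11] treated $C^2$ maps $q_i:\mathbb R^3\to\mathbb R^2$. These results allow rougher outer functions than ours. They do not cover nested representations or inner functions chosen for the target.

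Our proof borrows several ideas:

- Reducing to coefficients that are independent along level curves, and exploiting compactness in the plane, go back to [7].
- Gaining regularity by averaging and changing variables is standard for functional equations [12].
- Eliminating arbitrary functions goes back to Hilbert and Ostrowski [13].
- Extensions of the derivative to algebras of nonsmooth functions appear in [14].

The additional property we need is compatibility with the chain rule for all the inner maps simultaneously.

**INNs.** Besides [1, 2], universality of coupling flows is studied in [3, 15]. Koehler et al. [3] also show that four affine coupling layers with bounded Hessians fail on certain linear maps, and that some entrywise nonlinearities are not exactly implemented by affine coupling networks. Our obstruction is local, holds at every depth, and is not specific to affine coupling. A different measure of depth, the time horizon of a flow, is studied in [16].

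## 3 General Framework

In this section, we state the main results independently of any architecture.

### 3.1 Superpositions Satisfy Differential Equations

**Theorem 1.** *Let $d\in\{2,3\}$, let $\Omega\subset\mathbb R^d$ be open, and let $f\in C^\infty(\Omega)$ be a $(d-1)$-superposition. Then there are $r\ge0$ and a nonzero polynomial $P$ with rational coefficients such that*

$$
P\bigl(x,(\partial^\alpha f(x))_{|\alpha|\le r}\bigr)=0
$$

*on some open subset of $\Omega$.*

The proof is in Appendix D. It rests on the following theorem.

For an open set $\Omega\subset\mathbb R^3$, let $\mathcal B$ be the ring of bounded functions defined on dense open subsets of $\Omega$. Two such functions are identified if they agree almost everywhere on a dense open subset. Let $\mathcal L\subset\mathcal B$ be the subring of elements having a Lipschitz representative.

Given a submersion $q$ into $\mathbb R^2$, a function is *$q$-invariant* if it is locally of the form $\varphi\circ q$ with $\varphi$ bounded. An element of $\mathcal B$ is $q$-invariant if it has such a representative.

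**Theorem 2 (Invariant projection).** *There is an $\mathcal L$-linear map $\Pi:\mathcal B\to\mathcal L$ that is the identity on $\mathcal L$ and has the following property. For every submersion $q:\Omega\to\mathbb R^2$, it maps $q$-invariant elements to $q$-invariant elements.*

The proof occupies Appendices A–C. The operators $D_j=\Pi\circ\partial_j$ are the derivations announced in the introduction. If $u=\varphi\circ q$ is Lipschitz, then

$$
D_ju=u^{(1)}\,\partial_jq^1+u^{(2)}\,\partial_jq^2,
\qquad u^{(l)}=\Pi\bigl((\partial_l\varphi)\circ q\bigr).
\tag{1}
$$

The functions $u^{(l)}$ are again Lipschitz and $q$-invariant, so (1) can be iterated without loss of regularity.

### 3.2 Implications for Hilbert's Thirteenth Problem

Choose distinct primes $p_\alpha$, indexed by the multi-indices $\alpha$ in $d$ variables, and define the entire function

$$
F_d(x)=\sum_\alpha e^{-\sqrt{p_\alpha}}\,\frac{x^\alpha}{\alpha!}.
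$$

**Corollary 1.** *The function $F_3$ is not a $2$-superposition on any open set. The function $F_2$ is not a $1$-superposition on any open set.*

*Proof.* The numbers $\sqrt{p_\alpha}$ are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [17], the numbers $e^{-\sqrt{p_\alpha}}$ are therefore algebraically independent.

Suppose that $F_d$ satisfies an equation as in Theorem 1. By analyticity it does so everywhere. Each Taylor coefficient of the left side at $0$ is a rational polynomial in finitely many of the numbers $e^{-\sqrt{p_\alpha}}$, so this polynomial is zero. Thus every polynomial function satisfies the same equation. A finite jet at any point can be prescribed arbitrarily by a polynomial function. Hence $P=0$, a contradiction. ∎

The proof applies to every entire function with algebraically independent Taylor coefficients. It therefore applies to a residual set of real entire functions.

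## 4 Application of the General Framework

### 4.1 Affine Coupling Flows

Let $\mathrm{INN}(n,M)$ be the set of INNs of depth at most $n$ satisfying the following conditions.

- Every affine layer $x\mapsto Ax+b$ has $\|A\|\le M$ and $|b|\le M$.
- Every flow layer is an ACF with $k\le2$.
- Every conditioner $h\in\{s,t\}$ has $|h(0)|\le M$ and $\|Dh(0)\|\le M$, and $Dh$ is globally $M$-Lipschitz.

The size of the conditioner networks is unrestricted. The condition $k\le2$ is automatic for $d\le3$, and it includes the balanced split for $d=4$.

**Theorem 3 (Regular layers require unbounded depth).** *Let $d\ge2$ and $Q=[0,1]^d$. There is a compactly supported $C^\infty$ diffeomorphism $f$ of $\mathbb R^d$, analytic near $Q$ and changing only the last coordinate, with the following properties.*

1. *On no open subset of $Q$ does $f$ equal a finite composition of affine maps and ACFs with $k\le2$ and $C^{1,1}$ conditioners.*
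2. *For all $n$ and $M$,*
$$
e(n,M):=\inf_{g\in\mathrm{INN}(n,M)}\|f-g\|_{L^1(Q)}>0.
$$
3. *If $d\le3$ and $M\ge2$, then $e(n,M)\to0$ as $n\to\infty$.*

*The map $f$ can be chosen arbitrarily $C^\infty$-close to the identity.*

The proof is in Appendix E. The target is a single-coordinate transformation, the simplest class to which [2] reduces universality. So the need for unbounded depth is already present after that reduction.

### 4.2 Other Flow Layers

The proof of part 1 uses only that the components of each layer are locally $m$-superpositions, where $m=\min\{d-1,2\}$. It applies whenever the conditioners are $C^{1,1}$ functions of at most $m$ variables and the remaining operations are arithmetic operations or smooth functions of one variable.

For $d\le3$, this includes sum-of-squares polynomial flows [18] and deep sigmoidal flows [19] with $C^{1,1}$ conditioners, in both coupling and autoregressive form. It also includes networks that mix these layers.

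### 4.3 Kolmogorov–Arnold Networks

A Kolmogorov–Arnold network [20] alternates sums with trainable functions of one variable. The approximation rates in [20] assume that the target has an exact representation of this kind with smooth components. By Corollary 1, this assumption fails for a generic entire function of two variables. It fails at every finite width and depth, even when the components are only required to be $C^{1,1}$.

## 5 Conclusion

We have shown that Hilbert's differential obstruction to superposition survives when the components have only Lipschitz first derivatives. For coupling flows in low dimensions, analyticity of the target therefore does not permit bounded depth with uniformly regular layers.

Three questions remain. The first is Kolmogorov's original $C^1$ conjecture. The second is whether Theorem 2 holds in $\mathbb R^d$ for submersions into $\mathbb R^{d-1}$. The elimination in Appendix D works in every dimension, so this would remove the restriction $k\le2$. The third is to find an explicit lower bound for $e(n,M)$.

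---

## Appendix A: Averaging and evaluation along fibers

A property holds *generically on $U$* if every open subset of $U$ contains an open set on which it holds. To *shrink* a domain is to replace it by an open subset.

Submersions are open maps, and their preimages preserve null sets, dense open sets and meager sets. In particular, almost-everywhere identities may be composed with submersions.

Let $q:U\to\mathbb R^2$ be a submersion, where $U\subset\mathbb R^3$. A *$q$-box* is an open set that a chart $(q,z)$ maps onto $Y\times Z$, with $Y$ a rectangle and $Z$ an interval. On a box, an invariant function is a function of $q$. Invariance depends only on the line field $\ker dq$.

A *ridge function* is a function $h\circ y$, where $y$ is a real-valued submersion and $h$ is bounded. We use two spaces:

- $V_q$ consists of the finite sums $\sum p_iu_i$ with $p_i$ Lipschitz and $u_i$ $q$-invariant.
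- $\mathcal N$ consists of the finite sums $\sum p_iu_i$ with $p_i$ Lipschitz and $u_i$ ridge functions.

Both contain the Lipschitz functions.

### A.1 Averaging

**Lemma A.1.** *Let $\Phi(\zeta,s)\in\mathbb R^l$ be $C^{1,1}$, with $\partial_s\Phi$ surjective everywhere. Let $c(\zeta,s)$ be Lipschitz with compact support in the domain of $\Phi$. There is a Lipschitz function $\kappa$, supported in $\{(\zeta,\Phi(\zeta,s)):(\zeta,s)\in\operatorname{supp}c\}$, such that*

$$
\int c(\zeta,s)\,u(\Phi(\zeta,s))\,ds=\int\kappa(\zeta,t)\,u(t)\,dt
$$

*for all $\zeta$ and all bounded $u$. In particular, the left side is Lipschitz in $\zeta$.*

*Proof.* By a partition of unity, assume that $s=(s',s'')$ and that $(\zeta,s)\mapsto(\zeta,\Phi,s'')$ is a chart near the support of $c$. In this chart put

$$
\kappa=\int c\,|\det\partial_{s'}\Phi|^{-1}\,ds''.
$$

The integrand is Lipschitz and compactly supported. ∎

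Below we often have compact support only in the integration variable. All statements are local, so we insert cutoffs in the other variables without comment.

**Definition A.1.** A bounded function $W(t,y)$ on an open set $O\subset\mathbb R^l\times\mathbb R$ is *tame* if the following holds. For every $\nu$ and every Lipschitz $\kappa(\zeta,t,y)$ with compact support in $\mathbb R^\nu\times O$, there is a Lipschitz function $\gamma$ such that

$$
\int\kappa(\zeta,t,y)\,W(t,y)\,dt=\gamma(\zeta,y)
$$

for almost every $y$ and all $\zeta$.

**Lemma A.2.**

1. *Tameness is local. It is preserved by sums and by multiplication with Lipschitz functions. Bounded functions independent of $y$ are tame, and hence so are Lipschitz functions.*
2. *If $W$ is tame and $\Phi(s,y)$ is $C^{1,1}$ with $\partial_s\Phi$ surjective, then $W(\Phi(s,y),y)$ is tame.*
3. *If $W((t,s),y)$ is tame for $(t,y)\in O$ and $s\in S$, and $\chi\in C_c^\infty(S)$, then $\int\chi(s)W\,ds$ is tame on $O$.*

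*Proof.* Part 1 follows from the definition and a partition of unity. For part 2, apply Lemma A.1 with parameter $(\zeta,y)$. For part 3, use the kernel $\kappa\chi$ in the definition. ∎

### A.2 Evaluation

Consider a representation $w=\sum_{i=1}^np_iu_i\in V_q$. An arc of a fiber of $q$ is *nondegenerate* if $p_1,\dots,p_n$ are linearly independent on it. The representation is *reduced* if every open set in its domain contains a nondegenerate arc.

**Lemma A.3.** *Every $w\in V_q$ generically has a reduced representation.*

*Proof.* Among all representations on open subsets of a given open set, take one with $n$ minimal. If it is not reduced, there is a relatively compact box $Y\times Z$ on which the matrix

$$
G(t)=\Bigl(\int_Zp_i(t,z)p_j(t,z)\,dz\Bigr)_{i,j}
$$

is singular for all $t\in Y$. Shrink $Y$ so that $G$ has constant rank. By Cramer's rule, $G$ locally has a Lipschitz kernel vector $e(t)$ with one component equal to $1$. Renumber so that $e_n=1$. Then $\sum e_ip_i=0$, and

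$$
w=\sum_{i<n}p_i\,(u_i-e_iu_n).
$$

This contradicts minimality. ∎

Suppose that an arc over $t_0$ in a box is nondegenerate, and let a dense subset of this arc be given. We can choose points $z_1,\dots,z_n$ of the subset for which $(p_i(t_0,z_j))_{i,j}$ is invertible. For $(t,s)$ near $(t_0,z_1,\dots,z_n)$, solving a linear system gives the *evaluation formula*

$$
u_i(t)=\sum_{j=1}^nc_{ij}(t,s)\,w(t,s_j),
\qquad c_{ij}\text{ Lipschitz}.
\tag{2}
$$

For a reduced representation, the set of $t\in Y$ for which $\{t\}\times Z$ is nondegenerate is open and dense, in every box $Y\times Z$.

## Appendix B: Decoupling of foliations

The following proposition says that irregularities attached to different families of curves can cancel only through ridge functions.

**Proposition B.1.** *Let $q_1,\dots,q_A:U\to\mathbb R^2$ be submersions on $U\subset\mathbb R^3$ whose kernel lines are pairwise distinct at every point. Suppose that $w_a\in V_{q_a}$ and that $\sum_aw_a$ is Lipschitz. Then, generically on $U$, every $w_a$ belongs to $\mathcal N$.*

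We first treat the curves tangent to a given family of surfaces.

### B.1 Step 1: Curves tangent to a family of surfaces

**Lemma B.2.** *Under the hypotheses of Proposition B.1, let $(z,y)\in\mathbb R^2\times\mathbb R$ be a chart on $U$. Generically, every $w_a$ has the form*

$$
w_a=W(z,y)+\sum_{j=1}^Jp_j(z,y)\,h_j(y),
\tag{3}
$$

*with $W$ tame, $p_j$ Lipschitz and $h_j$ bounded.*

*Proof.* The hypotheses pass to open subsets, so it suffices to find one open set on which (3) holds for all $a$.

Shrink $U$ so that each line field is either everywhere tangent or everywhere transverse to the level surfaces of $y$. Let $T$ index the tangent ones. For $a\notin T$, the matrix $\partial_zq_a$ is invertible, so $w_a$ is tame by Lemma A.2. Therefore

$$
\beta:=\sum_{a\in T}w_a
$$

is tame. We may assume $|T|\ge2$.

After shrinking again, replace $q_a$, for $a\in T$, by a submersion $(t_a,y)$ with the same line field. Complete it to a chart $(t_a,y,z_a)$ on $U$, and choose a reduced representation $w_a=\sum_ip_{a,i}u_{a,i}$. The gradients $\nabla_zt_a$ are pairwise linearly independent.

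**Choice of a base point.** Consider the closed boxes $Y\times Z$ with rational corners in the image of the $a$-th chart. For each, the set of $(t,y)\in Y$ over which the $Z$-arc is degenerate is closed and nowhere dense. Let $N_a\subset\mathbb R^2$ be the meager union of these sets.

The Kuratowski–Ulam theorem [21] states that all horizontal sections of a meager planar set, apart from a meager set of heights, are meager. So we can choose $y_0\in y(U)$ such that every $N_a$ has a meager section at $y_0$.

Call $t$ *$a$-good* if $(t,y_0)\notin N_a$. Every arc of the $a$-fiber over a good value is nondegenerate. Choose a point of the slice $y=y_0$ at which every $t_a$ is $a$-good. Normalize so that this point is $z=0$, that $t_a(0,y_0)=0$, and that $\nu_a=\nabla_zt_a(0,y_0)$ has length one.

For each $a\in T$, fix an $a$-box about this point and regard $u_{a,i}$ as a function of $(t,y)$ through that box. All arcs below lie in the slice $y=y_0$ and in the intersection of these boxes.

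Choose $\theta<1$ with $|\nu_a\cdot\nu_b|<\theta$ for $a\ne b$. For small $t$, the curve $t_a=t$ meets the line $\mathbb R\nu_a$ at a point $t\nu_a+o(t)$. Hence there is $\rho>0$ such that:

> **(a)** If $|t|<\rho$, the curve $t_a=t$ has a point at which $|t_b|\le\theta|t|$ for all $b\in T\setminus\{a\}$.

The value $0$ is good, and nondegeneracy persists for neighboring arcs. So there is $\delta\in(0,\rho)$ such that:

> **(b)** If $|t|\le\delta$, the curve $t_a=t$ has a nondegenerate arc on which $|t_b|<\rho$ for all $b\in T$.

**A closed integral equation.** Let $u(t,y)$ be the column vector of all the $u_{b,i}(t,y)$ with $b\in T$, for $|t|\le\delta$. Call a pair $(a,t_*)$ *controlled* if, near $(t_*,y_0)$, each $u_{a,i}$ can be written as

$$
u_{a,i}(t,y)=W(t,y)+\int_{-\delta}^{\delta}\kappa(t,y,t')\cdot u(t',y)\,dt'.
\tag{4}
$$

Here $W$ is tame, and $\kappa$ is Lipschitz and vanishes for $t'$ outside a compact subset of $(-\delta,\delta)$.

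*Claim.* Suppose that the curve $t_a=t_*$ has a nondegenerate arc with a dense set of points $z$ satisfying the following: for each $b\in T\setminus\{a\}$, either $|t_b(z)|<\delta$ or $(b,t_b(z))$ is controlled. Then $(a,t_*)$ is controlled.

To prove the claim, use (2) with evaluation points $z_j$ in that dense set. Substitute $w_a=\beta-\sum_{b\in T\setminus\{a\}}w_b$. Then integrate in $s$ against a smooth bump of integral one with small support.

The terms containing $\beta$ are tame by Lemma A.2. For $b\ne a$, the function $t_b$ has nonzero derivative along the arc. By Lemma A.1, each remaining term therefore has the form

$$
\int\kappa_1(t,y,t')\,u_{b,l}(t',y)\,dt',
$$

where $\kappa_1$ is Lipschitz and its $t'$-support is as close to $t_b(z_j)$ as we wish.

If $|t_b(z_j)|<\delta$, this term already has the required form. Otherwise substitute (4) for $u_{b,l}$. Its tame part integrates to a Lipschitz function, and the two kernels compose to an admissible kernel. This proves the claim.

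We now show by induction on $n\ge1$ that, for all $a\in T$, the pair $(a,t)$ is controlled whenever $t$ is $a$-good and $|t|<\min\{\rho,\delta\theta^{-n}\}$. Take a short arc about the point supplied by (a). It is nondegenerate, and on it

$$
|t_b|<\min\{\rho,\delta\theta^{-(n-1)}\}\qquad(b\in T\setminus\{a\}).
$$

For $n=1$ the claim applies directly. For $n>1$, the points of the arc where all these $t_b$ are $b$-good form a residual set. The claim then applies by the induction hypothesis.

Thus every good value with $|t|<\rho$ is controlled. Applying the claim to the arcs in (b) shows that *every* value $|t|\le\delta$ is controlled. A partition of unity on $[-\delta,\delta]$ now gives, for $y$ near $y_0$,

$$
u=W+K_yu.
$$

Here $W$ is tame, and $K_y$ is an integral operator in $t$. Its matrix kernel is Lipschitz in $(t,y,t')$ and has compact $t'$-support in $(-\delta,\delta)$.

**Solving the equation.** Put $v=K_yu$ and $\gamma=K_yW$. Then $\gamma$ is Lipschitz, and $v=\gamma+K_yv$.

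Approximate the kernel of $K_{y_0}$ uniformly by a polynomial kernel, and let $K^0$ be the corresponding finite-rank operator. We may arrange that $R_y=K_y-K^0$ has norm at most $1/2$ on $L^\infty[-\delta,\delta]$ for all $y$ near $y_0$. Write

$$
K^0v=\sum_{j=1}^Ja_j(t)\,h_j(y),
$$

with polynomial vectors $a_j$ and bounded scalar functions $h_j$. Then

$$
v=(1-R_y)^{-1}\gamma+\sum_{j=1}^Jh_j(y)\,(1-R_y)^{-1}a_j.
$$

If $g(t,y)$ is Lipschitz, so is $\psi=(1-R_y)^{-1}g$. Indeed, the resolvent identity gives the Lipschitz bound in $y$, and the equation $\psi=g+R_y\psi$ gives it in $t$.

Hence $u=W+v$ is a tame function plus a finite sum of Lipschitz multiples of functions of $y$. Substitute this into $w_a=\sum_ip_{a,i}u_{a,i}(t_a,y)$. Lemma A.2 gives (3) near the base point. ∎

### B.2 Step 2: Proof of Proposition B.1

Fix $a$. It suffices to find one open set on which $w_a\in\mathcal N$. Shrink $U$ so that:

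- each $q_b$ is part of a chart $(q_b,z_b)$ on $U$, and each $w_b$ has a reduced representation;
- for each $b\ne a$, either a submersion $y:U\to\mathbb R$ is invariant under both $q_a$ and $q_b$, or no such submersion exists on any open subset.

Let $X_b=\partial/\partial z_b$ in the $b$-th chart. Let $\sigma_b(x,r)$ denote the point with coordinates $(q_b(x),r)$.

**Two substitutions.** Near each point of a dense open set, formula (2) and the hypothesis on $\sum_ew_e$ give

$$
w_b(x)=c_0(x,s)-\sum_j\sum_{e\ne b}c_j(x,s)\,w_e(\sigma_b(x,s_j)).
\tag{5}
$$

The coefficients are Lipschitz and $s$ ranges over an open set. Each $\sigma_b(x,s_j)$ is joined to $x$ by a fiber arc in $U$.

Apply (5) to $w_a$. The maps $(x,s)\mapsto\sigma_a(x,s_j)$ are submersions. After finitely many shrinkings of the domain of $(x,s)$, we can therefore apply (5) again to every resulting term, using new parameters.

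On some open product $U'\times S$, this expresses $w_a(x)$ as a Lipschitz function of $(x,s)$ plus finitely many terms

$$
c(x,s)\,w_e(\Phi(x,s)),
\qquad \Phi=\sigma_b(x_1,r'),\quad x_1=\sigma_a(x,r).
\tag{6}
$$

Here $b\ne a$, $e\ne b$, the function $c$ is Lipschitz, and $r,r'$ are two of the coordinates of $s$.

Each $\Phi$ is a submersion. Moreover, $\partial_r\Phi$ and $\partial_{r'}\Phi$ are linearly independent, because

$$
\partial_{r'}\Phi=X_b(\Phi),
\qquad dq_b(\partial_r\Phi)=dq_b(X_a(x_1))\ne0.
$$

We show that, after shrinking $U'\times S$, the integral of (6) against any $\chi\in C_c^\infty(S)$ lies locally in $\mathcal N$. This property survives further shrinking. Treating the terms in turn and then taking $\int\chi=1$ will finish the proof.

Put $\Delta=\det\partial_{(r,r')}(q_e\circ\Phi)$.

**Case 1: $\Delta$ is not identically zero.** Shrink so that $\Delta$ never vanishes and $\Phi$ takes values in an $e$-box. Expand $w_e$ in its invariant functions. By Lemma A.1, the integral of (6) is Lipschitz.

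**Case 2: $\Delta$ vanishes identically.** Then $X_e(\Phi)$ lies in the span of $\partial_r\Phi$ and $\partial_{r'}\Phi$. Since $e\ne b$, it follows that

$$
\mathbb R\,dq_b(X_a(x_1))=\mathbb R\,dq_b\bigl(X_e(\sigma_b(x_1,r'))\bigr).
$$

The pairs $(x_1,r')$ fill an open set. For fixed $r'$, the right side depends only on $q_b(x_1)$. Hence, near some point $x_*$, the line field of $X_a$ projects under $q_b$ to a line field $\ell$ in the plane.

We construct a common invariant function there. Choose $\xi\in\mathbb R^2$ linearly independent of $dq_a(X_b(x_*))$. Let $\Sigma(\lambda,r)$ be the point with $a$-coordinates $(q_a(x_*)+\lambda\xi,r)$. This surface is transverse to $X_b$ at $x_*$, so $H=q_b\circ\Sigma$ is a local $C^{1,1}$ diffeomorphism. Its $r$-curves are tangent to $\ell$. Thus $\lambda\circ H^{-1}\circ q_b$ is a submersion whose differential annihilates both $X_a$ and $X_b$.

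By our initial choice of $U$, a common invariant submersion $y$ then exists on all of $U$. It satisfies

$$
y(\Phi(x,s))=y(x).
$$

By Lemma B.2, we can shrink so that $\Phi$ takes values in a chart $(z,y)$ on which $w_e$ has the form (3). For fixed $x$, the map $s\mapsto z(\Phi(x,s))$ is a submersion. By Lemma A.1, the tame part of (3) contributes

$$
\int\kappa(x,z)\,W(z,y(x))\,dz,
$$

which is Lipschitz in $x$. Every other part contributes a Lipschitz multiple of $h_j(y(x))$. The integral of (6) therefore lies locally in $\mathcal N$. ∎

## Appendix C: Proof of Theorem 2

A *piece* is a bounded function on an open subset of $\Omega$. Call a family of pieces *independent* if it has the following property. Whenever distinct members $h_1,\dots,h_n$ satisfy

$$
p_0+\sum_ip_ih_i=0
$$

on an open subset of their common domain, with Lipschitz $p_i$, all the $p_i$ vanish there.

Using Zorn's lemma, choose independent families $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_3$ as follows.

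1. $\mathcal H_1$ is maximal among independent families of ridge functions.
2. $\mathcal H_2$ is a maximal extension by pieces invariant under some submersion into $\mathbb R^2$.
3. $\mathcal H_3$ is a maximal extension by arbitrary pieces.

Every piece $u$ generically has an expansion

$$
u=p_0+\sum_ip_ih_i,\qquad p_i\text{ Lipschitz},\quad h_i\in\mathcal H_3.
\tag{7}
$$

Otherwise, its restriction to some open set would have an expansion on no open subset. In any relation involving this restriction, its coefficient would then vanish, since we could divide by that coefficient wherever it is nonzero. So the restriction could be added to $\mathcal H_3$, contrary to maximality.

In the same way, invariant functions generically have expansions in $\mathcal H_2$, and elements of $\mathcal N$ generically have expansions in $\mathcal H_1$.

By independence, the coefficients in (7) are unique. The functions $p_0$ therefore patch together on a dense open set. Define $\Pi u=p_0$. This map is $\mathcal L$-linear and is the identity on $\mathcal L$.

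Let $u$ be $q$-invariant. We show that $p_0$ is generically $q$-invariant. Start with any open set on which (7) holds with $h_i\in\mathcal H_2$.

**Removing the other families of curves.** After shrinking, each $h_i$, including each ridge function, is invariant under a submersion $q_i$ into $\mathbb R^2$. We may also assume that any two of the line fields of $q,q_1,q_2,\dots$ agree everywhere or nowhere.

Group the terms of

$$
u-\sum_ip_ih_i=p_0
$$

by line field. By Proposition B.1, the sum of each group is generically in $\mathcal N$, and so has an expansion in $\mathcal H_1$. In a group not containing $u$, uniqueness forces $p_i=0$ whenever $h_i\notin\mathcal H_1$. Thus only $q$-invariant functions and ridge functions remain in (7).

**Averaging.** Shrink to a $q$-box, with coordinates $(t,z)$, on which each remaining ridge function $\varphi_i\circ y_i$ has $\partial_zy_i$ either identically zero or nowhere zero. In the first case it is $q$-invariant. Let $I$ index those of the second kind.

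Define $\mathsf Av(t)=\int\chi(z)v(t,z)\,dz$, where $\chi$ is a smooth bump of integral one. Since $\mathsf Au=u$,

$$
u=\Bigl[\mathsf Ap_0+\sum_{i\in I}\mathsf A(p_ih_i)\Bigr]+\sum_{i\notin I}(\mathsf Ap_i)\,h_i.
$$

The bracket is $q$-invariant, and it is Lipschitz by Lemma A.1. By uniqueness it equals $p_0$. Invariance is a local property, so $\Pi u$ is $q$-invariant on a dense open set. ∎

## Appendix D: Proof of Theorem 1

We first take $d=3$. Let $v_1,\dots,v_N=f$ be as in Definition 1. All these functions are $C^{1,1}$.

### D.1 Step 1: A field with derivations

Consider a gate $v_a=g(v_i,v_j)$. Shrink $\Omega$ so that $(v_i,v_j)$ has constant rank. After further shrinking, choose a submersion $q_a=(q_a^1,q_a^2)$ whose components are among $v_i,v_j,x_1,x_2,x_3$ and whose differentials span $dv_i$ and $dv_j$. Then $v_a$ is $q_a$-invariant. Do this for all gates.

Apply Theorem 2 on the resulting domain and put

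$$
D_j=\Pi\circ\partial_j:\mathcal L\to\mathcal L.
$$

These maps are derivations, because $\Pi$ is $\mathcal L$-linear. They agree with $\partial_j$ on $C^{1,1}$ functions, and they satisfy (1).

Every ideal of $\mathcal L$ is stable under $D_j$. To see this, take $u\in\mathcal L$. Define $u^*=1/u$ on $\{u\ne0\}$, and $u^*=0$ on the interior of $\{u=0\}$. Then $u^*\in\mathcal L$, and $e=uu^*$ is locally constant on a dense open set. Since $u=eu$, we get $D_ju=eD_ju\in u\mathcal L$.

Let $\mathbb K$ be the quotient of $\mathcal L$ by a maximal ideal. It is a field of characteristic zero on which the $D_j$ act. We use the same symbols for functions and their images.

A Lipschitz function whose zero set has empty interior is a unit of $\mathcal L$. Consequently, $\mathbb K$ contains $E_0=\mathbb Q(x_1,x_2,x_3)$, and a Lipschitz function that is zero in $\mathbb K$ vanishes on an open set. It therefore suffices to prove that the family $(\partial^\alpha f)_\alpha$ is algebraically dependent over $E_0$ in $\mathbb K$.

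### D.2 Step 2: A tower of subfields

If $v_a$ is a gate, let $E_a$ be generated over $E_{a-1}$ by the images of all $q_a$-invariant elements of $\mathcal L$. Otherwise put $E_a=E_{a-1}$. Then $v_a\in E_a$, and $q_a^1,q_a^2\in E_{a-1}$ for every gate.

Each $E_a$ is stable under all the $D_j$. This is clear for $E_0$. If it holds for $E_{a-1}$ and $v_a$ is a gate, then $\partial_jq_a^l=D_jq_a^l\in E_{a-1}$. Formula (1) now gives the assertion for $E_a$.

### D.3 Step 3: Elimination

Since $f\in E_N$, there is a least $a$ such that $(\partial^\alpha f)_\alpha$ is algebraically dependent over $E_a$. Suppose that $a>0$. Then $v_a$ is a gate. Put

$$
X=\nabla q_a^1\times\nabla q_a^2,\qquad D_X=\sum_jX^jD_j.
$$

The components of $X$ lie in $E_{a-1}$. They are not all zero in $\mathbb K$, because $|X|^2$ is a unit. By (1), the derivation $D_X$ annihilates every $q_a$-invariant element.

Choose a nonzero polynomial $P\in E_a[(Z_\alpha)_\alpha]$ of least total degree that vanishes at $Z_\alpha=\partial^\alpha f$. Its coefficients lie in a field

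$$
L=E_{a-1}(u_1,\dots,u_n),
$$

where the $u_i$ are $q_a$-invariant. This field is stable under $D_X$.

Let $r$ be the largest $|\alpha|$ for which $Z_\alpha$ occurs in $P$. By minimality of the degree, the polynomial

$$
\sigma(\xi)=\sum_{|\alpha|=r}\frac{\partial P}{\partial Z_\alpha}\bigl((\partial^\beta f)_\beta\bigr)\,\xi^\alpha\in\mathbb K[\xi]
$$

is nonzero.

Apply $D_X$ to the relation $j\ge1$ times. Since $D_i\partial^\alpha f=\partial^{\alpha+e_i}f$, induction on $j$ gives

$$
\sum_{|\gamma|=r+j}c_\gamma\,\partial^\gamma f=R_j,
\qquad
\sum_{|\gamma|=r+j}c_\gamma\,\xi^\gamma=\sigma(\xi)\,(X\cdot\xi)^j\ne0.
\tag{8}
$$

Here $R_j$ and the $c_\gamma$ lie in the field generated over $L$ by the derivatives of $f$ of order less than $r+j$. This computation does not require the $D_i$ to commute on $\mathbb K$.

Let $\mu$ be the number of multi-indices with $|\alpha|\le r+n+1$. Let $\tau$ be the transcendence degree over $L$ of the corresponding derivatives of $f$.

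By (8), each of the orders $r+1,\dots,r+n+1$ contributes a nontrivial linear relation over the lower orders. Hence

$$
\tau\le\mu-(n+1).
$$

On the other hand, these derivatives are algebraically independent over $E_{a-1}$, and $L$ has transcendence degree at most $n$ over $E_{a-1}$. Hence

$$
\tau\ge\mu-n.
$$

This contradiction shows that $a=0$. Clearing denominators proves the theorem for $d=3$.

### D.4 The planar case

For $d=2$, regard all functions as functions on $\Omega\times\mathbb R$ independent of $x_3$. For a gate $g(v_i)$, shrink $\Omega$ so that $dv_i$ is either nowhere zero or identically zero. Take $q_a=(v_i,x_3)$ in the first case and $q_a=(x_1,x_3)$ in the second.

Then $X^3=0$ in Step 3, so the argument applies to the family of derivatives with $\alpha_3=0$. It gives a nonzero rational polynomial relation among these derivatives and $x_1,x_2,x_3$ on an open set. Taking a nonzero coefficient of a power of $x_3$ gives the required equation. ∎

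## Appendix E: Proof of Theorem 3

Put $m=\min\{d-1,2\}$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $Q$, and define

$$
f(x)=\bigl(x_1,\dots,x_{d-1},\ x_d+\eta\,\chi(x)\,F_{m+1}(x_{d-m},\dots,x_d)\bigr).
$$

For small $\eta>0$ this is a compactly supported diffeomorphism, analytic near $Q$. It tends to the identity in $C^\infty$ as $\eta\to0$.

**Part 1.** Each component of an affine map is an $m$-superposition. So is each component of an ACF with $k\le m$ and $C^{1,1}$ conditioners. The same then holds for their finite compositions.

Suppose that such a composition equals $f$ on an open subset of $Q$. Fix the first $d-m-1$ variables at a point of that subset, subtract $x_d$ from the last component, and divide by $\eta$. This represents $F_{m+1}$ as an $m$-superposition on an open set, contrary to Corollary 1.

**Part 2.** Suppose that $g_l\in\mathrm{INN}(n,M)$ converges to $f$ in $L^1(Q)$. Pass to a subsequence on which the depth and the indices $k$ of the layers are fixed.

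By the Arzelà–Ascoli theorem, we may assume that the affine layers converge and that the conditioners converge locally uniformly to $C^{1,1}$ maps. Then $g_l$ converges uniformly on $Q$ to the composition of the limiting layers, which must equal $f$ on $Q$. The limiting affine maps may be singular, but the proof of part 1 did not use their invertibility. This is a contradiction.

**Part 3.** We use the $L^p$-universality theorem of [2]. It states that single-coordinate ACFs, composed with invertible affine maps, approximate every continuous map in $L^p$ on compact sets, for $1\le p<\infty$. The conditioners may be drawn from any class of piecewise $C^1$ functions that is dense in $C^0(\mathbb R^{d-1})$ for uniform convergence on compact sets.

Take this class to be $C_c^\infty(\mathbb R^{d-1})$. For $d\le3$ the resulting layers have $k=d-1\le2$. Each satisfies

$$
\Psi_{k,s,t}=(\Psi_{k,0,t/J})^{\circ J}\circ(\Psi_{k,s/J,0})^{\circ J},
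$$

and for large $J$ the factors obey the bounds with $M=2$. Every invertible affine map is also a finite composition of invertible affine maps obeying these bounds. After inserting identity layers, each approximant therefore belongs to $\mathrm{INN}(n,2)$ for some $n$. Hence $e(n,M)\to0$ for every $M\ge2$. ∎
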